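\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\begin{document}

\begin{center}
  {\LARGE An affine shift shows that\smallskip\\
  proximal-gradient iterates are self-contracted}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.}
We give a short proof of the theorem of B\"ohm and Daniilidis that the
proximal-gradient method with variable stepsize generates a self-contracted
sequence. Moving an affine function from the smooth to the nonsmooth part of
the objective turns any given iteration into a plain proximal step, taken from
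a minimizer of the smooth part. A single line of inequalities then gives the
result, without auxiliary lemmas. The argument also covers backtracking, as
well as alternating and averaged projections.

\section{Introduction}

A curve is \emph{self-contracted} if its distance to any one of its points does
not increase before that point is reached. The name is due to Daniilidis, Ley
and Sabourau~\cite{DLS2010}, who treated the planar case. Building on ideas of
Manselli and Pucci~\cite{MP1991}, it was proved in~\cite{DDDL2015} that in
$\R^d$ the ratio of length to diameter of such a curve is bounded in terms of
$d$ alone.\smallskip

The definition and the bound apply equally to sequences, and hence to
algorithms. Self-contractedness was established in~\cite{DDDL2015} for the
proximal-point algorithm, and by Gupta, Balakrishnan and Ramdas~\cite{GBR2021}
for gradient descent. B\"ohm and Daniilidis~\cite{BD2022} proved it for the
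proximal-gradient method, which contains both. They write each iterate as the
minimizer of a strongly convex model of the objective. The quadratic growth of
this model, the gradient inequality and the Descent Lemma are then combined
into a three-point inequality (cf.~\cite[Lemma~2.3]{BT2009}), from which the
theorem is deduced.\smallskip

The purpose of this note is to give a simpler proof of their theorem, see
Theorem~\ref{thm:main}. It rests on a symmetry: neither the objective $f+g$ nor
the algorithm changes when an affine function is moved from $f$ to $g$. We are
therefore free to use \emph{a different splitting of the same objective at each
iteration}, and we choose the one for which $f$ and $\nabla f$ vanish at the
current point. The gradient step disappears, and the theorem can be read off
the subgradient inequality for $g$. The model function, strong convexity,
quadratic growth and the three-point inequality are no longer needed. What
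remains of the gradient inequality and the Descent Lemma is their simplest
case, $0\le f\le\frac L2\Vert\cdot\Vert^2$, which is checked on the
spot.\smallskip

Let us say what is borrowed. The sublevel-set property~\eqref{eq:claim} below,
and the passage from it to self-contractedness, already occur in~\cite{BD2022};
the same passage has recently been used for the ball-proximal
method~\cite{RL2026}. Shifting a term between two summands is a familiar device,
for instance in difference-of-convex optimization~\cite{THP2020}. A related
known viewpoint regards a forward-backward step as an \emph{inexact} proximal
step for the whole problem~\cite[Section~5]{S2014}, whereas here it is an exact
proximal step for a shifted $g$. Our contribution is the use of the shift to
reach~\eqref{eq:claim} directly.

\section{Preliminaries}

We work in $\R^d$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$
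and norm $\Vert\cdot\Vert$. For a nonempty closed convex set $A$, we write $d_A$
for the distance to $A$ and $P_A$ for the projection onto $A$.

\begin{definition}[self-contracted sequence]
  A sequence $\{x_k\}_{k\in\N}$ is \emph{self-contracted} if
  \[
    \Vert x_m-x_j\Vert\le\Vert x_m-x_i\Vert
    \quad\text{whenever } i\le j\le m.
  \]
  Equivalently, $\Vert x_m-x_{k+1}\Vert\le\Vert x_m-x_k\Vert$ whenever $k<m$.
\end{definition}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. As
usual, $p\in\partial g(y)$ means that $g(y)$ is finite and
$\langle p,z-y\rangle\le g(z)-g(y)$ for all $z$. For $\alpha>0$, the point
$y=\prox_{\alpha g}(u)$ is the minimizer of
$\alpha g+\frac12\Vert\cdot-u\Vert^2$. We use only its optimality condition
\begin{equation}\label{eq:prox}
  (u-y)/\alpha\in\partial g(y).
\end{equation}
(To recall why it holds, compare $y$ with $y+t(z-y)$ for $0<t<1$. Convexity
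gives $\langle u-y,z-y\rangle\le\alpha(g(z)-g(y))+\frac t2\Vert z-y\Vert^2$;
now let $t\to0$.)

\section{Proximal-gradient iterates are self-contracted}

We wish to minimize $F:=f+g$, where $g$ is as above and $f:\R^d\to\R$ is convex
and differentiable, with $L$-Lipschitz gradient. No minimizer is assumed to
exist.

\subsection{Stepsize at most $1/L$}

\begin{algo}[Proximal-Gradient Method]\label{alg:pg}
  Given any $x_0\in\R^d$ and stepsizes $\alpha_k>0$, set
  \[
    x_{k+1}=\prox_{\alpha_k g}\bigl(x_k-\alpha_k\nabla f(x_k)\bigr),
    \quad\forall k\ge0.
  \]
\end{algo}

\begin{theorem}[B\"ohm--Daniilidis~\cite{BD2022}]\label{thm:main}
  If $\alpha_kL\le1$ for all $k$, then the sequence $\{x_k\}_{k\in\N}$ of
  Algorithm~\ref{alg:pg} is self-contracted.
\end{theorem}

\begin{proof}
  Fix $k$ and write $x=x_k$, $y=x_{k+1}$, $\alpha=\alpha_k$, so that
  by~\eqref{eq:prox}
  \begin{equation}\label{eq:step}
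    (x-y)/\alpha\in\nabla f(x)+\partial g(y).
  \end{equation}
  We claim that for every $z\in\R^d$
  \begin{equation}\label{eq:claim}
    F(z)\le F(y)\quad\Longrightarrow\quad\Vert z-y\Vert\le\Vert z-x\Vert.
  \end{equation}
  Replacing $(f,g)$ by $(f-\ell,\,g+\ell)$, with $\ell$ affine, preserves $F$,
  the hypotheses and~\eqref{eq:step}. Taking for $\ell$ the tangent of $f$ at
  $x$, and placing the origin at $x$, we may thus assume that
  \[
    x=0,\qquad f(0)=0,\qquad\nabla f(0)=0.
  \]
  Then $-y/\alpha\in\partial g(y)$, the convex function $f$ is nonnegative, and
  $f(y)\le\int_0^{\Vert y\Vert}Lr\,dr=\frac L2\Vert y\Vert^2$ because
  $\Vert\nabla f(w)\Vert\le L\Vert w\Vert$. Hence $F(z)\le F(y)$ gives
  \begin{equation}\label{eq:line}
    \Vert y\Vert^2-\langle y,z\rangle
    \;\le\;\alpha\bigl(g(z)-g(y)\bigr)
    \;\le\;\alpha\bigl(f(y)-f(z)\bigr)
    \;\le\;\tfrac12\Vert y\Vert^2.
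  \end{equation}
  So $\Vert y\Vert^2\le2\langle y,z\rangle$, that is,
  $\Vert z-y\Vert\le\Vert z\Vert$. This proves~\eqref{eq:claim} for every $k$.

  If we had $F(x_k)<F(x_{k+1})$, then~\eqref{eq:claim} with $z=x_k$ would give
  $x_{k+1}=x_k$, which is absurd. Thus the values $F(x_k)$ are nonincreasing,
  and~\eqref{eq:claim} applies to $z=x_m$ for all $m>k$. This is
  self-contractedness.
\end{proof}

The rest of the note records how the other results of~\cite{BD2022} follow. The
reductions are those of that paper.

\subsection{Stepsize chosen by backtracking}

A backtracking line search~\cite{BT2009} reduces a trial stepsize $\alpha_k$
until
\begin{equation}\label{eq:test}
  f(x_{k+1})-f(x_k)-\langle\nabla f(x_k),x_{k+1}-x_k\rangle
  \le\frac1{2\alpha_k}\Vert x_{k+1}-x_k\Vert^2.
\end{equation}

\begin{theorem}\label{thm:backtracking}
  Theorem~\ref{thm:main} remains true with~\eqref{eq:test} in place of
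  $\alpha_kL\le1$.
\end{theorem}

\begin{proof}
  The constant $L$ served only to obtain $\alpha f(y)\le\frac12\Vert y\Vert^2$
  in~\eqref{eq:line}. After the shift, this is exactly what~\eqref{eq:test}
  says.
\end{proof}

\subsection{Special cases and a priori estimates}

Taking $f=0$ (with $L=0$) or $g=0$, we recover the following.

\begin{corollary}[Proximal point, gradient descent]
  The iterates $x_{k+1}=\prox_{\alpha_kg}(x_k)$ are self-contracted for
  arbitrary positive stepsizes. So are the iterates
  $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, for positive stepsizes that satisfy
  $\alpha_kL\le1$ or~\eqref{eq:test}.
\end{corollary}

By~\cite[Theorem~3.3]{DDDL2015}, there is a constant $C_d$, depending only on
$d$, such that every bounded self-contracted sequence in $\R^d$ has length at
most $C_d$ times its diameter. In the setting of either theorem above, suppose
that $\mathcal S:=\argmin F$ is nonempty. By~\eqref{eq:claim} with
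$z=P_{\mathcal S}(x_0)$, all iterates lie within distance $d_{\mathcal S}(x_0)$
of $z$. Therefore
\[
  \sum_{k=0}^\infty\Vert x_{k+1}-x_k\Vert\le2C_d\,d_{\mathcal S}(x_0).
\]

\section{Projection algorithms}

Let $A,B,A_1,\dots,A_n\subset\R^d$ be nonempty, closed and convex. Recall that
$\frac12d_A^2$ is convex and differentiable, and that its gradient
$\mathrm{Id}-P_A$ is $1$-Lipschitz (see~\cite[Chapter~12]{BC}).

\begin{corollary}[Alternating and averaged projections]
  For any $x_0\in\R^d$, both sequences defined by $y_{k+1}=P_A(x_k)$,
  $x_{k+1}=P_B(y_{k+1})$ are self-contracted. The same holds for the sequence
  defined by $x_{k+1}=\frac1n\sum_{i=1}^nP_{A_i}(x_k)$.
\end{corollary}

\begin{proof}
  We apply Theorem~\ref{thm:main} with $\alpha_k=L=1$. If $f=\frac12d_A^2$ and
  $g$ is the indicator function of $B$, then Algorithm~\ref{alg:pg} iterates
  $P_B\circ P_A$, which settles $\{x_k\}_{k\ge0}$. Exchanging $A$ and $B$
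  settles $\{y_k\}_{k\ge1}$. For averaged projections take
  $f=\frac1{2n}\sum_{i=1}^nd_{A_i}^2$ and $g=0$.
\end{proof}

\paragraph{General conclusion.}
In the right splitting, a proximal-gradient step is a proximal step from a point
where the smooth term is minimal, and self-contractedness comes down
to~\eqref{eq:line}. The dimension plays no role there, so the proofs of
Theorems~\ref{thm:main} and~\ref{thm:backtracking} hold verbatim in any real
Hilbert space. Only the length estimate requires finite dimension.

\begin{thebibliography}{99}

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed., Springer, 2017.

\bibitem{BT2009}
A.~Beck and M.~Teboulle,
A fast iterative shrinkage-thresholding algorithm for linear inverse problems,
\emph{SIAM J. Imaging Sci.} \textbf{2} (2009), 183--202.

\bibitem{BD2022}
A.~B\"ohm and A.~Daniilidis,
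Ubiquitous algorithms in convex optimization generate self-contracted sequences,
\emph{J. Convex Anal.} \textbf{29} (2022), 119--128. arXiv:2003.04201.

\bibitem{DDDL2015}
A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant,
Rectifiability of self-contracted curves in the Euclidean space and applications,
\emph{J. Geom. Anal.} \textbf{25} (2015), 1211--1239.

\bibitem{DLS2010}
A.~Daniilidis, O.~Ley and S.~Sabourau,
Asymptotic behaviour of self-contracted planar curves and gradient orbits of
convex functions,
\emph{J. Math. Pures Appl.} \textbf{94} (2010), 183--199.

\bibitem{GBR2021}
C.~Gupta, S.~Balakrishnan and A.~Ramdas,
Path length bounds for gradient descent and flow,
\emph{J. Mach. Learn. Res.} \textbf{22} (2021). arXiv:1908.01089.

\bibitem{MP1991}
P.~Manselli and C.~Pucci,
Maximum length of steepest descent curves for quasi-convex functions,
\emph{Geom. Dedicata} \textbf{38} (1991), 211--227.

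\bibitem{RL2026}
P.~Richt\'arik and H.~Li,
A sharper theory of ball-proximal optimization: convergence and radius selection,
arXiv:2609.35147 (2026).

\bibitem{S2014}
B.~F. Svaiter,
A class of Fej\'er convergent algorithms, approximate resolvents and the hybrid
proximal-extragradient method,
\emph{J. Optim. Theory Appl.} \textbf{162} (2014), 133--153. arXiv:1204.1353.

\bibitem{THP2020}
A.~Themelis, B.~Hermans and P.~Patrinos,
A new envelope function for nonsmooth DC optimization,
arXiv:2004.00083 (2020).

\end{thebibliography}

\end{document}
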